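\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rd}{\mathrm{d}}

\title{The Dimension Exponent of Sampling\\ under Inexact Smoothness Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension exponent of sampling from a potential $f$ that is smooth only up to an additive constant:
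$|f(u)-f(v)-\inner{f'(v)}{u-v}|\le \frac M2\|u-v\|^2+\delta$ for some vector field $f'$.
Liang and Chen treat semi-smooth potentials through this inequality. It also describes smooth potentials whose values and gradients are computed with bounded errors. We give a restricted Gaussian oracle that lowers their complexity from $\tO(C_{\rm LSI}Md)$ to $\tO(C_{\rm LSI}Md^{1/3})$, from a cold start and with polylogarithmic dependence on the total variation error. We then prove that no algorithm has a smaller exponent. Even for a strongly log-concave target with condition number $2$, arbitrarily small constant oracle errors force $d^{1/3-o(1)}$ queries at a suitable constant accuracy. With an exact oracle, the same problem is known to need only $d^{o(1)}$ queries.
\end{abstract}

\section{Introduction}

Drawing a sample from a density $\exp(-f)$ on $\R^d$ is a basic step in Bayesian inference and scientific computing. Its cost is measured by the number of evaluations of $f$ and of its gradient, and a central question is how this number grows with $d$.

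For smooth potentials with exact gradients, the exponent of $d$ was recently settled. At fixed condition number and accuracy, $d^{o(1)}$ queries suffice \citep{OpenAI,Guo}, and $\exp(\Omega(\log^{1/3}d))$ are necessary \citep{ZS}. Many potentials fall outside this setting. Some have kinks. Others are smooth, but their values and gradients come from an inner solver, a surrogate model or low-precision arithmetic.

Optimization handles both situations with one inequality, in which the usual quadratic bound holds up to an additive constant \citep{DGN}. We call this property \emph{inexact smoothness}; see \eqref{eq:A}. \citet{LC} brought it to sampling. Their proximal algorithm uses semi-smoothness only through this inequality, and its complexity is linear in $d$. The faster proximal algorithms that followed assume exact derivatives or control the bias of the oracle. This leaves open how much dimension dependence the inequality itself requires. In optimization it requires none.

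In this paper we show that in sampling it requires $d^{1/3}$. The exponent has a simple origin. A biased gradient can be corrected only by comparing it with function values. To make the comparison, an algorithm integrates the gradient along a path of length about $\sqrt d$. On a typical path, randomized quadrature with $N$ nodes has error about $\sqrt d\,N^{-3/2}$, so constant error calls for $N\approx d^{1/3}$. Our algorithm realizes this estimate. Our lower bound shows that no other use of the oracle, however adaptive, does better.

The contributions are the following. i) We implement the restricted Gaussian oracle (RGO) under inexact smoothness with $\tO(d^{1/3})$ queries, at a stepsize within logarithmic factors of $1/M$. This gives the complexity $\tO(C_{\rm LSI}Md^{1/3})$ for possibly non-convex potentials. ii) We prove a lower bound for all randomized algorithms on strongly log-concave targets with condition number $2$. If values have error $\delta_0$ and gradients have error $\delta_1$, then total variation error $\delta_1/100$ requires $(\delta_0^2d)^{1/3}d^{-o(1)}$ queries. iii) Together these results give the minimax complexity $d^{1/3+o(1)}$ for fixed oracle errors. Table~\ref{tab:main} compares the bounds with earlier ones.

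\begin{table}[H]
\centering
\caption{Query complexity under a log-Sobolev inequality. Here $\gamma>0$ is arbitrary. The lower bounds hold for strongly log-concave targets with condition number $2$ at constant accuracy.}\label{tab:main}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Source & Complexity & Assumption & Metric\\ \hline
\citet{LC} & $\tO(C_{\rm LSI}Md)$ & semi-smooth, through \eqref{eq:A} & KL\\ \hline
\citet{FYC} & $\tO(C_{\rm LSI}L_\alpha^{2/(1+\alpha)}d^{\alpha/(1+\alpha)})$ & semi-smooth, exact oracle & TV\\ \hline
\citet{Guo} & $\mathcal O(d^\gamma)$, other parameters fixed & smooth, exact oracle & TV\\ \hline
\citet{ZS} & $\exp(\Omega(\log^{1/3}d))$ & smooth, exact oracle & TV\\ \hline
this paper (Thm.~\ref{thm:upper}) & $\tO(C_{\rm LSI}Md^{1/3})$ & \eqref{eq:A} & TV\\ \hline
this paper (Thm.~\ref{thm:lower}) & $\Omega(d^{1/3-\gamma})$ & \eqref{eq:A} & TV\\ \hline
\end{tabular}
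\end{table}

{\bf Related works:}
The alternating sampling framework is due to \citet{LST}, and its analysis under functional inequalities is due to \citet{CCSW}. For smooth potentials with exact gradients, an RGO with $\tO(d^{1/3})$ queries already appears in \citet[Section A]{CCLZ}. The new feature of ours is that $f$ may be discontinuous and $f'$ need not be its gradient. Stochastic oracles are studied by \citet{CBL} and \citet{CCDR}, where the cost grows with the variance of the noise. Our errors are deterministic, and their norms do not grow with $d$. \citet{GTYZ} study the limits of sampling from inexact scores alone. In our model, function values make the problem solvable, and the question is their cost.

Several ingredients of our algorithm are known. The randomized integrator is a reversible relative of those of \citet{SL} and \citet{BM}, and the quadrature rate $N^{-3/2}$ goes back to \citet{Bakh}. A single Metropolis test on the work accumulated along a path is used by \citet{NCMC}, based on the identity of \citet{Jar}. Couplings that shift the injected noise are used by \citet{BE} and \citet{AC}. For the lower bound, the closest work is \citet{ZS}, who also use Gaussian random potentials and Gaussian conditioning. To our knowledge, the two-field construction of Section~\ref{sec:lower} is new, and no polynomial lower bound in $d$ was known at fixed condition number and accuracy with oracle errors of bounded norm.

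\section{Problem formulation and Background}

The target is $\pi^X\propto\exp(-f)$ on $\R^d$. A query at $x$ returns $(f(x),f'(x))$, where $f:\R^d\to\R$ and $f':\R^d\to\R^d$ are Borel maps such that
\begin{equation}\label{eq:A}
|f(u)-f(v)-\inner{f'(v)}{u-v}|\le\frac M2\|u-v\|^2+\delta,\quad\forall u,v\in\R^d,
\end{equation}
for some $M>0$ and $\delta\in[0,1]$. There are three standard sources of such pairs.

First, suppose that $f$ is semi-smooth, meaning that its subgradients satisfy $\|f'(u)-f'(v)\|\le\sum_{i=1}^nL_{\alpha_i}\|u-v\|^{\alpha_i}$ with $\alpha_i\in[0,1]$. Then \eqref{eq:A} holds with $M=n\sum_iL_{\alpha_i}^{2/(1+\alpha_i)}$ and $\delta=1/2$ \citep[Lemma 4.1]{LC}. Second, the output of a $(\delta,M)$-oracle in the sense of \citet{DGN} satisfies \eqref{eq:A}. Third, suppose that $\bar f$ has an $L$-Lipschitz gradient and that
\begin{equation}\label{eq:errors}
|f(x)-\bar f(x)|\le\delta_0,\qquad\|f'(x)-\nabla\bar f(x)\|\le\delta_1,\qquad\forall x\in\R^d.
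\end{equation}
Then the inequality in \eqref{eq:A} holds with $M=2L$ and $\delta=2\delta_0+\delta_1^2/(2L)$. In this case $\pi^X$ is within $2\delta_0$ of the law proportional to $\exp(-\bar f)$ in total variation (TV).

Our outer loop is the alternating sampling framework (ASF) with stepsize $\eta>0$, started from $x_0\sim\rho_0^X$.

\begin{algorithm}[H]
\caption{Alternating Sampling Framework \citep{LST}}\label{alg:ASF}
\begin{algorithmic}
\STATE 1. Draw $y_k\sim\mathcal N(x_k,\eta I)$
\STATE 2. Draw $x_{k+1}\sim\pi^{X|Y}(x\mid y_k)\propto\exp[-f(x)-\frac1{2\eta}\|x-y_k\|^2]$
\end{algorithmic}
\end{algorithm}

\begin{definition}
An RGO with error $\zeta$ at $y$ is a procedure whose output law is within $\zeta$ of $\pi^{X|Y}(\cdot\mid y)$ in TV.
\end{definition}

We write $H_\nu(\rho)$ and $\chi^2_\nu(\rho)$ for the KL and Chi-squared divergences of $\rho$ from $\nu$. The law $\nu$ satisfies the log-Sobolev inequality (LSI) with constant $C_{\rm LSI}$ if $\mathrm{Ent}_\nu(\psi^2)\le2C_{\rm LSI}\E_\nu\|\nabla\psi\|^2$ for all smooth $\psi$. It satisfies the Poincar\'e inequality (PI) with constant $C_{\rm PI}$ if $\Var_\nu(\psi)\le C_{\rm PI}\E_\nu\|\nabla\psi\|^2$ for all smooth $\psi$.

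\begin{theorem}[{\citealp[Theorems 3 and 4]{CCSW}}]\label{thm:outer}
Let $\rho_k^X$ be the law of $x_k$ in Algorithm~\ref{alg:ASF}. If $\pi^X$ satisfies LSI or PI, then, respectively,
\[
H_{\pi^X}(\rho_k^X)\le\frac{H_{\pi^X}(\rho_0^X)}{(1+\eta/C_{\rm LSI})^{k}},\qquad
\chi^2_{\pi^X}(\rho_k^X)\le\frac{\chi^2_{\pi^X}(\rho_0^X)}{(1+\eta/C_{\rm PI})^{k}}.
\]
\end{theorem}

The cited theorems have exponent $2k$. The form above uses only the contraction in step 1 and needs no regularity of $f$; see also \citet{KVZ}.

For a random variable or vector $X$ we write $\|X\|_r=(\E\|X\|^r)^{1/r}$. Matrices carry the operator norm. The letter $C$ denotes a constant whose value may change between occurrences.

Section~\ref{sec:upper} constructs the RGO and proves the upper bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{sec:technical} collects standard estimates. Appendix~\ref{sec:missing} contains the proofs postponed from the main text.

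\section{Proximal sampling for inexactly smooth potentials}\label{sec:upper}

In this section all constants are universal. We begin by showing that every pair satisfying \eqref{eq:A} has the form \eqref{eq:errors}. The smooth function below is used only in the analysis. The proof is in Appendix~\ref{sec:missing}.

\begin{lemma}\label{lem:companion}
Under \eqref{eq:A}, there is $\bar f\in C^\infty(\R^d)$ with $\|\nabla^2\bar f\|\le M$, $|f-\bar f|\le2$ and $\|f'-\nabla\bar f\|\le4\sqrt M$ everywhere.
\end{lemma}

Fix an integer $\Lambda\ge\max\{\log d,\Lambda_0\}$, where $\Lambda_0$ is a large constant, and set
\begin{equation}\label{eq:params}
\sigma=\Lambda^{-2},\qquad\eta=\frac{\sigma^2}{16M},\qquad m=\lceil\Lambda^2d^{1/3}\rceil.
\end{equation}
Given $y$, we substitute $x=y+\sqrt\eta\,q$ and define
\[
V(q)=f(y+\sqrt\eta q)+\tfrac12\|q\|^2,\quad V'(q)=\sqrt\eta f'(y+\sqrt\eta q)+q,\quad U(q)=\bar f(y+\sqrt\eta q)+\tfrac12\|q\|^2.
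\]
The RGO has to sample from $\nu\propto e^{-V}$. By Lemma~\ref{lem:companion},
\begin{equation}\label{eq:UV}
|V-U|\le2,\qquad\|V'-\nabla U\|\le\sigma,\qquad\|\nabla^2U-I\|\le\tfrac18.
\end{equation}

Our proposal is built from three operations on a position $q$ and a momentum $p$.
\begin{itemize}
\item A \emph{cell} of length $h$ draws $\tau\sim\mathcal U[0,h]$ and performs, in this order,
\[
q\leftarrow q+\tau p,\qquad p\leftarrow p-hV'(q),\qquad q\leftarrow q+(h-\tau)p.
\]
\item A \emph{leg} of length $T$ draws a fresh $p\sim\mathcal N(0,I)$ and runs $m$ cells of length $T/m$.
\item A \emph{free leg} draws a fresh $p\sim\mathcal N(0,I)$ and sets $q\leftarrow q+2^{-3\Lambda}p$.
\end{itemize}

\begin{algorithm}[H]
\caption{Sweep from $q$}\label{alg:sweep}
\begin{algorithmic}
\STATE 1. Run a free leg, then legs of lengths $2^{-3\Lambda},2^{-3\Lambda+1},\dots,2^{-3}$
\STATE 2. Run $256\Lambda$ legs of length $1/4$
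\STATE 3. Run legs of lengths $2^{-3},2^{-4},\dots,2^{-3\Lambda}$, then a free leg
\STATE 4. Return the final position $q^+$ and the work $\mathcal W=V(q^+)-V(q)+\frac12\sum_j(\|p_j^+\|^2-\|p_j\|^2)$, where $p_j$ and $p_j^+$ are the initial and final momenta of the $j$-th leg
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{RGO by Metropolized Sweeps}\label{alg:RGO}
\begin{algorithmic}
\STATE 1. Run a sweep from $0$ and let $q$ be its final position
\STATE 2. Repeat $\Lambda^2$ times: run a sweep from $q$, and set $q\leftarrow q^+$ with probability $\min\{1,e^{-\mathcal W}\}$
\STATE 3. Return $y+\sqrt\eta\,q$
\end{algorithmic}
\end{algorithm}

Let $Q(q,\cdot)$ be the law of $q^+$. The first lemma says that a sweep forgets its starting point. The long legs bring two trajectories within $\mathcal O(\sigma)$ of each other. The short legs then let us join them exactly, although $V'$ may be discontinuous.

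\begin{lemma}\label{lem:forget}
If $\|q-\tilde q\|\le6e^\Lambda$, then $\chi^2_{Q(\tilde q,\cdot)}(Q(q,\cdot))\le1/4$.
\end{lemma}

\begin{proof}
Use the same times $\tau$ in both sweeps and condition on them. Consider a leg of length $T\le1/4$, with cell length $h$ and momentum updates at times $t_1,\dots,t_m$. Let $\Delta_t$ be the position of the second trajectory minus that of the first. Suppose that the initial momenta differ by $v\in\{0,-\Delta_0/T\}$. By \eqref{eq:UV},
\[
\Delta_t=\Delta_0+tv-\sum_{i}h(t-t_i)_+(\Delta_{t_i}+r_i),\qquad\|r_i\|\le\tfrac18\|\Delta_{t_i}\|+2\sigma.
\]
The weights sum to at most $T^2\le1/16$, and $\|\Delta_0+tv\|\le\|\Delta_0\|$. Hence $\max_t\|\Delta_t\|\le2\|\Delta_0\|+\sigma$, and
\begin{equation}\label{eq:leg}
\|\Delta_t-\Delta_0-tv\|\le4T^2(\|\Delta_0\|+\sigma).
\end{equation}
If $v=0$, it follows that $\|\Delta_{t_i}+r_i-\Delta_0\|\le\frac12\|\Delta_0\|+3\sigma$. With $a=\sum_ih(T-t_i)\in[T^2/4,T^2]$, we obtain
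\[
\|\Delta_T\|-6\sigma\le(1-a/2)(\|\Delta_0\|-6\sigma).
\]
Use equal momenta throughout steps 1 and 2. After step 2, the distance is at most $6\sigma+6e^\Lambda(1-1/128)^{256\Lambda}\le7\sigma$.

In step 3, use $v=-\Delta_0/T$ in every leg. By \eqref{eq:leg}, the distance after the leg of length $2^{-j}$ is at most $32\sigma4^{-j}$. After the free leg it is zero. Each shift is determined by the earlier momenta, and the shifts have deterministic bounds whose squares sum to at most $C\sigma^2$. The shifted momenta therefore have Chi-squared divergence at most $e^{C\sigma^2}-1\le1/4$ from the standard Gaussian. The sweep from $\tilde q$ with these momenta ends at the same point as the sweep from $q$. The data processing inequality, followed by averaging over the times $\tau$, completes the proof.
\end{proof}

We next bound the work. Let $\mathcal E(q,p)=U(q)+\frac12\|p\|^2$ and $\mu\propto e^{-\mathcal E}$. The following estimate for one cell is proved in Appendix~\ref{sec:missing}. Its main term has size about $h^2\sqrt d$ and has mean zero. Over $1/h$ cells these terms add up to about $h^{3/2}\sqrt d$, which explains the choice of $m$.

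\begin{lemma}\label{lem:cell}
Let $(q,p)\sim\mu$ and $h\le\Lambda^{-2}d^{-1/3}$. The change of $\mathcal E$ in a cell of length $h$ can be written as $J^\circ+J^\bullet$, where both terms are functions of $(q,p,\tau)$ and
\[
\E[J^\circ\mid q,p]=0,\qquad\|J^\circ\|_\Lambda^2\le Ch\Lambda^{-4},\qquad\|J^\bullet\|_\Lambda\le Ch\Lambda^{-3/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:work}
A sweep started from $q\sim\nu$ satisfies $\Prob(\mathcal W>5)\le e^{-10\Lambda}$.
\end{proposition}

\begin{proof}
First start from $q\sim\bar\nu\propto e^{-U}$. Number the cells and the two free displacements consecutively, and call them moves. Let $z_i$ be the state $(q,p)$ just before move $i$. Let $J_i$ be the change of $\mathcal E$ in that move, and put $E_i=J_1+\dots+J_i$. Given $\tau$, a move is a composition of shears, so it preserves Lebesgue measure. Refreshing $p$ preserves $\mu$. By induction we get Jarzynski's identity
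\[
\E[e^{-E_{i-1}}\psi(z_i)]=\E_\mu\psi\qquad\text{for all }\psi\ge0.
\]
Let $I_i$ be the indicator that $E_j\le1$ for all $j<i$. The identity shows that the law of $z_i$ on the event $I_i=1$ is at most $e\mu$. Thus $I_iJ_i^\circ$ and $I_iJ_i^\bullet$ obey the bounds of Lemma~\ref{lem:cell}. For a free displacement, Lemma~\ref{lem:standard}(a) gives $\|I_iJ_i\|_\Lambda\le C2^{-3\Lambda}d\Lambda\le C\Lambda e^{-\Lambda}$.

The variables $I_iJ_i^\circ$ are martingale differences, and the cell lengths sum to at most $65\Lambda$. By Lemma~\ref{lem:standard}(c),
\[
\Big\|\sum_iI_iJ_i\Big\|_\Lambda\le C\Lambda\sqrt{\Lambda\cdot\Lambda^{-4}}+C\Lambda\cdot\Lambda^{-3/2}+C\Lambda e^{-\Lambda}\le e^{-11}.
\]
If some $E_i$ exceeds $1$, then so does $\sum_iI_iJ_i$. By Markov's inequality this has probability at most $e^{-11\Lambda}$. Finally, \eqref{eq:UV} gives $\mathcal W\le\sum_iJ_i+4$ and $\nu\le e^4\bar\nu$.
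\end{proof}

These two results also show that the first sweep, which is accepted without a test, supplies the warm start that the Metropolis steps need.

\begin{proposition}\label{prop:RGO}
Assume \eqref{eq:A}, \eqref{eq:params} and $\sqrt\eta\|f'(y)\|\le e^\Lambda$. Then Algorithm~\ref{alg:RGO} is an RGO with error $e^{-\Lambda}$ at $y$. It makes at most $C\Lambda^5d^{1/3}$ queries.
\end{proposition}

\begin{proof}
There are $\Lambda^2+1$ sweeps, each with $\mathcal O(\Lambda m)$ queries. Let $K$ be the kernel of one repetition of step 2. Consider the map that sends $(q,p_1,p_2,\dots)$ and the times $\tau$ to the following data: the position $q^+$, the momenta $-p_j^+$ in reverse order, and the times $h-\tau$ in reverse order. This map preserves Lebesgue measure. It is an involution because the list of legs is a palindrome. Step 2 is the Metropolis rule for this involution, so $K$ preserves $\nu$.

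Let $r(q)$ be the probability that $\mathcal W>5$ in a sweep from $q$. For every $\psi:\R^d\to[0,1]$,
\begin{equation}\label{eq:KQ}
K\psi\ge e^{-5}(Q\psi-r),\qquad\text{and}\qquad\E_\nu r\le e^{-10\Lambda}.
\end{equation}
Put $\mathcal G=\{q:\|q\|\le3e^\Lambda,\ r(q)\le1/8\}$. If $\|q\|>3e^\Lambda$, then \eqref{eq:UV} and the assumption on $y$ give $\|\nabla U(q)\|\ge e^\Lambda$. Lemma~\ref{lem:standard}(a) and \eqref{eq:KQ} then yield $\nu(\mathcal G^c)\le e^{-9\Lambda}$.

Lemma~\ref{lem:forget} and the Cauchy--Schwarz inequality give $Q\psi(0)^2\le\frac54Q\psi(q)$ for $q\in\mathcal G$. We integrate this over $\mathcal G$ with respect to $\nu$ and use \eqref{eq:KQ}:
\[
Q\psi(0)^2\le2\big(e^5\E_\nu\psi+e^{-10\Lambda}\big).
\]
Take $\psi=K^i\mathbf 1_{\mathcal G^c}$. It follows that each iterate of the algorithm lies outside $\mathcal G$ with probability at most $e^{-4\Lambda}$.

For $q,\tilde q\in\mathcal G$, Lemma~\ref{lem:forget} bounds the TV distance between $Q(q,\cdot)$ and $Q(\tilde q,\cdot)$ by $1/4$. By \eqref{eq:KQ}, $K(q,A)+K(\tilde q,A^c)\ge e^{-5}/2$ for every Borel set $A$. So two copies of the chain that are both in $\mathcal G$ can be made to meet in one step with probability at least $e^{-5}/2$. Coupling the algorithm with a stationary copy bounds its error by
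$(1-e^{-5}/2)^{\Lambda^2}+2\Lambda^2e^{-4\Lambda}\le e^{-\Lambda}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A}, let $\varepsilon\in(0,1)$, and let $H_0\ge1$. For a suitable $\Lambda$, Algorithm~\ref{alg:ASF} with Algorithm~\ref{alg:RGO} as its RGO reaches TV error $\varepsilon$ to $\pi^X$ with
\begin{itemize}
\item[a)] $\tO(C_{\rm LSI}Md^{1/3})$ queries, if $\pi^X$ satisfies LSI and $H_{\pi^X}(\rho_0^X)\le H_0$;
\item[b)] $\tO(C_{\rm PI}Md^{1/3}H_0)$ queries, if $\pi^X$ satisfies PI and $\log(1+\chi^2_{\pi^X}(\rho_0^X))\le H_0$.
\end{itemize}
Here $\tO$ hides a power of $\log(d+C_*M+H_0+1/\varepsilon)$, where $C_*\ge1/M$ denotes the constant $C_{\rm LSI}$ or $C_{\rm PI}$ in use.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:outer}, the exact ASF has TV error at most $\varepsilon/2$ after $k$ iterations. In case a), $k\le C\Lambda^4C_*M\log(2H_0/\varepsilon)$. In case b), $k\le C\Lambda^4C_*M(H_0+\log(1/\varepsilon))$.

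In both cases $H_{\pi^X}(\rho_j^X)\le H_0$ for all $j$. Lemmas~\ref{lem:companion} and~\ref{lem:standard}(a) give $\E_{\pi^X}\exp(\|\nabla\bar f\|^2/(4M))\le e^42^{d/2}$. The Donsker--Varadhan inequality then gives $\E\|\nabla\bar f(x_j)\|^2\le CM(d+H_0)$ along the exact ASF. Since
\[
\|f'(y_j)\|\le\|\nabla\bar f(x_j)\|+M\|y_j-x_j\|+4\sqrt M,
\]
we have $\eta\,\E\|f'(y_j)\|^2\le C(d+H_0)$. By Proposition~\ref{prop:RGO} and Markov's inequality, the exact and implemented chains can be coupled so that they differ with probability at most $k(e^{-\Lambda}+C(d+H_0)e^{-2\Lambda})$. This is at most $\varepsilon/2$ when $\Lambda$ is a large constant multiple of $\log(d+C_*M+H_0+1/\varepsilon)$.
\end{proof}

\begin{remark}
For semi-smooth potentials with a fixed number of components, part a) gives $\tO(C_{\rm LSI}\sum_iL_{\alpha_i}^{2/(1+\alpha_i)}d^{1/3})$. The exponent $1/3$ is smaller than the exponent $\alpha/(1+\alpha)$ of \citet{FYC} when $\alpha>1/2$. Our guarantee is in TV, whereas the exact RGO of \citet{LC} also gives guarantees in KL and R\'enyi divergence.
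\end{remark}

\section{Lower bound for strongly convex potentials}\label{sec:lower}

Let $\mathcal F_d$ be the class of $C^2$ functions $\bar f$ on $\R^d$ with $I\preceq\nabla^2\bar f\preceq2I$ and $\|\nabla\bar f(0)\|\le\sqrt d$. An algorithm may be randomized and adaptive, may query any points, and has unlimited computation between queries.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$, $\delta_0\in(0,1]$ and $\delta_1\in[1/d,1]$. Suppose that an algorithm makes at most $N\ge1$ queries. Suppose also that its output is within $\delta_1/100$ in TV of the law proportional to $e^{-\bar f}$, for every $\bar f\in\mathcal F_d$ and every continuous pair $(f,f')$ satisfying \eqref{eq:errors}. Then
\[
N\ge(\delta_0^2d)^{1/3}d^{-\gamma}.
\]
\end{theorem}

We hide a signal that is present in the values and absent from the gradients. Two random fields mask it. A smooth field $u$ is part of the potential, and it obscures value differences between distant queries. An algorithm can remove $u$ by integrating gradients along a dense path. Along such paths, a rough field $w$ in the value error obscures the signal. The field $w$ is Gaussian and hence unbounded, so we must also show that no algorithm can find a point where it is large.

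Put $D=(\delta_0^2d)^{1/3}$ and suppose, for a contradiction, that $1\le N<Dd^{-\gamma}$. In particular $N\le d^{1/3}$. Fix an integer $k>4/\gamma$ and let $r=k+4$. In this section constants may depend on $k$, and $d$ is large. The letter $s$ ranges over $\{2^j:j\in\mathbb Z\}$. Choose powers of two
\[
b\in[d^{1/k},2d^{1/k}),\qquad S\in[d,2d),\qquad S'\in[bN,2bN).
\]
Note that $S'\le S$.

Let $P$ be a $k\times d$ matrix of independent standard normal entries. Let $\xi\in\R^k$ have density $\mathsf p(\xi)\propto(1+\|\xi\|^2)^{-r}$, and let $\phi$ be uniform on $[0,2\pi]$, all independently. Write $\mathcal H$ for the $L^2$ space of $(P,\xi,\phi)$, and define the unit vectors
\[
\Psi(z)=\sqrt2\cos(\inner{\xi}{Pz}+\phi)\in\mathcal H,\qquad z\in\R^d.
\]
Let $W$ be the centered Gaussian field with covariance $\inner{\Psi(z)}{\Psi(z')}_{\mathcal H}$. With independent copies $W_s$ and $W_s'$ of $W$, set
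\begin{equation}\label{eq:fields}
u(z)=\sum_{1\le s\le S}s\,W_s(z/s),\qquad w(z)=\sum_{s\le S'}\sqrt s\,W_s'(z/s).
\end{equation}
By Lemma~\ref{lem:field}, we may take $u$ to be $C^2$ and $w$ to be continuous.

An \emph{observation} at $z$ is the vector $(u(z)+w(z),\nabla u(z))\in\R^{1+d}$. For distinct points $z_1,\dots,z_N$, let $\Sigma$ be the covariance matrix of the stacked observations. It is invertible because the frequency $P^\top\xi$ has full support in $\R^d$. For $\beta\in\R^N$, let $\hat\beta$ have the entries $\beta_j$ in the value positions and zeros in the gradient positions. The quantity $\hat\beta^\top\Sigma^{-1}\hat\beta$ measures how visible a change of the values by $\beta$ would be.

We bound it by a deterministic decomposition in dimension $k$, proved in Appendix~\ref{sec:missing}. Here $H^r$ is the usual Sobolev space on $\R^k$.

\begin{lemma}\label{lem:decomp}
Let $\mathcal Y\subset\R^k$ have $N$ points and let $\beta:\R^k\to[-S,S]$ be $1$-Lipschitz. There are functions $\tilde u_s$ $(1\le s\le S)$ and $\tilde w_s$ $(s\le S')$ in $C_c^\infty(\R^k)$ such that
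\[
\sum_s\tilde u_s+\sum_s\tilde w_s=\beta\quad\text{and}\quad\sum_s\nabla\tilde u_s=0\qquad\text{on }\mathcal Y,
\]
and
\[
\sum_ss^{-2}\|\tilde u_s(s\,\cdot)\|_{H^r}^2+\sum_ss^{-1}\|\tilde w_s(s\,\cdot)\|_{H^r}^2\le bN\log^Cd.
\]
\end{lemma}

Averaging over $P$ transfers this lemma to dimension $d$. We use the fact that a random projection to dimension $k$ shrinks the distances among $N$ points by a factor of at most $N^{2/k}$, as in \citet{Mat}.

\begin{proposition}\label{prop:mask}
Let $z_1,\dots,z_N\in\R^d$ be distinct. If $|\beta_i-\beta_j|\le L\|z_i-z_j\|$ and $|\beta_j|\le LS$ for all $i,j$, then
\[
\hat\beta^\top\Sigma^{-1}\hat\beta\le d^{3/k}NL^2.
\]
\end{proposition}

\begin{proof}
Fix a vector $c=(\alpha_j,\lambda_j)_{j\le N}$ with $\alpha_j\in\R$ and $\lambda_j\in\R^d$. Given $P$, define two functionals on functions $g:\R^k\to\R$:
\[
\mathcal L_0g=\sum_j\alpha_jg(Pz_j),\qquad\mathcal L_1g=\mathcal L_0g+\sum_j\inner{P\lambda_j}{\nabla g(Pz_j)}.
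\]
Let $e_s(y)=\sqrt2\cos(\inner{\xi}{y}/s+\phi)$. By \eqref{eq:fields},
\[
c^\top\Sigma c=\E_P\mathcal V_P,\qquad
\mathcal V_P:=\sum_{1\le s\le S}s^2\,\E_{\xi,\phi}(\mathcal L_1e_s)^2+\sum_{s\le S'}s\,\E_{\xi,\phi}(\mathcal L_0e_s)^2.
\]
Moreover, $\E_{\xi,\phi}(\mathcal L_je_s)^2=\int|\mathcal L_je^{\mathrm i\inner{\xi}{\cdot}/s}|^2\mathsf p(\xi)\,\rd\xi$ for $j=0,1$. Fourier inversion and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:fourier}
|\mathcal L_jg|\le C\|g(s\,\cdot)\|_{H^r}\big(\E_{\xi,\phi}(\mathcal L_je_s)^2\big)^{1/2},\qquad g\in C_c^\infty(\R^k).
\end{equation}

For $z\ne0$ we have $\Prob(\|Pz\|\le t\|z\|)\le t^k$. So, with probability at least $1/2$, all pairs satisfy $\|Pz_i-Pz_j\|\ge N^{-2/k}\|z_i-z_j\|$. For such $P$, the assignment $Pz_j\mapsto\beta_j$ extends to an $LN^{2/k}$-Lipschitz function on $\R^k$ that is bounded by $LS$. Apply Lemma~\ref{lem:decomp} to this function divided by $LN^{2/k}$, and scale back. Then \eqref{eq:fourier} and the Cauchy--Schwarz inequality give
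\[
(c^\top\hat\beta)^2=\Big(\sum_s\mathcal L_1\tilde u_s+\sum_s\mathcal L_0\tilde w_s\Big)^2\le L^2N^{4/k}\,bN\,(\log^Cd)\,\mathcal V_P.
\]
The left side does not depend on $P$. Integrate over these $P$ and use $N^{4/k}b\le2d^{7/(3k)}$. This yields $(c^\top\hat\beta)^2\le d^{3/k}NL^2\,c^\top\Sigma c$. Now take $c=\Sigma^{-1}\hat\beta$.
\end{proof}

We next allow each $z_j$ to depend on the earlier observations and on an independent random seed. A repeated point gives no new information and can be replaced by a fresh one, so we assume that there are exactly $N$ distinct points. Let $Y$ be the stacked observations and let $\Sigma=\Gamma\Gamma^\top$ be the Cholesky factorization. The rows of $\Gamma^{-1}$ that belong to observation $j$ depend only on $z_1,\dots,z_j$. Gaussian conditioning and induction on $j$ give the following standard facts.
\begin{itemize}
\item[(G1)] Given the seed and $Y$, the fields have the conditional law they would have if the points had been fixed in advance.
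\item[(G2)] The entries $g_i$ of $\Gamma^{-1}Y$ are independent standard normal variables. If the $j$-th block of a vector $c$ depends only on $z_j$, then $(\Gamma^{-1}c)_i$ is determined by the seed and $g_1,\dots,g_{i-1}$.
\end{itemize}

Proposition~\ref{prop:mask} applies to the Fourier modes of $w$ itself. An algorithm therefore learns too little about $w$ to find its large values.

\begin{proposition}\label{prop:climb}
For every adaptive choice of the points, $\max_j|w(z_j)|\le\sqrt D$ with probability at least $1-d^{-2}$.
\end{proposition}

\begin{proof}
For $s\le S'$, let $\beta^s\in\mathcal H^N$ have entries $\sqrt s\,\Psi(z_j/s)$, and define
\[
m_s=\sum_ig_i\,(\Gamma^{-1}\hat\beta^s)_i\in\mathcal H,\qquad
\Theta_s=\sum_i\|(\Gamma^{-1}\hat\beta^s)_i\|_{\mathcal H}^2=\E_{P,\xi,\phi}\big[(\hat\beta^s)^\top\Sigma^{-1}\hat\beta^s\big].
\]
By (G1), the conditional mean of $\sqrt s\,W_s'(z/s)$ is $\sqrt s\inner{\Psi(z/s)}{m_s}_{\mathcal H}$. Its absolute value is at most $\sqrt s\|m_s\|_{\mathcal H}$ for every $z$.

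We bound $\Theta_s$ uniformly over the points. For fixed $(P,\xi,\phi)$, Proposition~\ref{prop:mask} applies to $\beta^s$ with
\[
L=\sqrt{2/s}\,\max\Big\{1,\ \max_{i\ne j}\frac{|\inner{\xi}{P(z_i-z_j)}|}{\|z_i-z_j\|}\Big\}.
\]
Given $\xi$, each ratio is the absolute value of an $\mathcal N(0,\|\xi\|^2)$ variable. Hence $\E L^2\le Cs^{-1}\log d$, and $s\Theta_s\le Cd^{3/k}N\log d$. For $s<1$ we use another bound. We have $\Theta_s=\mathrm{tr}(\Sigma^{-1}\Sigma_s)$, where $\Sigma_s$ is the contribution of $W_s'$ to $\Sigma$. Since $\Sigma_s\preceq\Sigma$ and $\Sigma_s$ has rank at most $N$, we get $\Theta_s\le N$.

By (G2), $m_s$ is a sum of martingale differences. Its square function is at most $\sqrt{\Theta_s}\max_i|g_i|$. With $\iota=\lceil\log d\rceil$, Lemma~\ref{lem:standard}(c) gives
\[
\sum_{s\le S'}\sqrt s\,\|m_s\|_\iota\le C\sqrt{d^{3/k}N}\,\log^3d.
\]
Given the seed and $Y$, each $w(z_j)$ is Gaussian with variance at most $\sum_{s\le S'}s\le4bN$. Consequently
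\[
\big\|\max_j|w(z_j)|\big\|_\iota\le C\sqrt{d^{3/k}N}\log^3d\le e^{-2}\sqrt D,
\]
where we used $d^{3/k}N\le Dd^{-1/k}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Set
\[
a=\frac{D}{\sqrt d}=\frac{\delta_0}{\sqrt D},\qquad\ell=\sqrt{D\log d},\qquad t_*=\frac{\delta_1}4.
\]
Fix a smooth $\varrho:\R\to[-2,2]$ that is the identity on $[-1,1]$ and has $|\varrho'|\le1$ and $|\varrho''|\le C$. Define $R(x)=(d\,\varrho(x_i/d))_{i\le d}$. Let $\theta$ be uniform on the unit sphere and $\varphi$ uniform on $[0,2\pi]$, independent of each other and of the fields. The signal is $\psi(x)=\sin(\inner{\theta}{R(x)}+\varphi)$. For $0\le t\le t_*$, put
\[
\bar f_t(x)=\tfrac34\|x\|^2+a\,u(R(x)/\ell)+t\,\psi(x),\qquad\pi_t\propto e^{-\bar f_t}.
\]
The target is $\pi_{t_*}$, and the oracle is
\[
f(x)=\bar f_{t_*}(x)+\mathrm{clip}\big(a\,w(R(x)/\ell)\big),\qquad f'(x)=\nabla\bar f_0(x),
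\]
where $\mathrm{clip}$ is the projection onto $[-\delta_0,\delta_0]$. This pair is continuous and satisfies \eqref{eq:errors} for $\bar f=\bar f_{t_*}$.

By Lemma~\ref{lem:field} and a union bound over $s$, there is an event $\mathcal A$, depending only on $u$ and of probability at least $1-d^{-2}$, on which
\[
\|\nabla u(z)\|\le C\sqrt d\log^{3/2}d,\qquad\|\nabla^2u(z)\|\le C\sqrt{d\log d}\qquad\text{for }\|z\|\le d^2.
\]
On $\mathcal A$, the function $a\,u(R(\cdot)/\ell)$ has gradient norm at most $C\sqrt D\log d$. Its Hessian has norm at most $C/\sqrt{\log d}+C\sqrt D(\log d)/d=o(1)$. Also $\|t\nabla^2\psi\|\le1/4+o(1)$. Hence $\bar f_t\in\mathcal F_d$ on $\mathcal A$.

\emph{The target is correlated with the signal.} Fix $u$ in $\mathcal A$ and fix $\theta$. Let $X\sim\pi_0$ and $\kappa=|\E e^{\mathrm i\inner{\theta}{X}}|^2$. Integration by parts gives $\E(\partial_\theta\bar f_0)^2=\E\partial_\theta^2\bar f_0\le2$. A second integration by parts and the Cauchy--Schwarz inequality give
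\[
\Var\sin(\inner{\theta}{X}+\varphi)\ge\tfrac12\big(\E\cos(\inner{\theta}{X}+\varphi)\big)^2.
\]
The averages of the two sides over $\varphi$ are $(1-\kappa)/2$ and $\kappa/4$. So $\kappa\le2/3$, and the left side has average at least $1/6$. Since $\E\|X\|^2\le Cd$, we have $R(X)=X$ with probability $1-o(1)$. Thus $\E_\varphi\Var_{\pi_0}\psi\ge1/6-o(1)$.

For $t\le t_*$ we have $\pi_t\ge e^{-1/2}\pi_0$, so
$\frac{\rd}{\rd t}\E_{\pi_t}\psi=-\Var_{\pi_t}\psi\le-e^{-1/2}\Var_{\pi_0}\psi$.
Because $\E_\varphi\E_{\pi_0}\psi=0$, we obtain $\E_\varphi\E_{\pi_{t_*}}\psi\le-t_*/10=-\delta_1/40$. Let $\hat X$ be the output of the algorithm. Its accuracy on $\mathcal A$ implies
\begin{equation}\label{eq:corr}
\E\psi(\hat X)\le-\frac{\delta_1}{40}+\frac{2\delta_1}{100}+2d^{-2}=-\frac{\delta_1}{200}+o(\delta_1).
\end{equation}

\emph{The output is not correlated with the signal.} For $t\in\{0,t_*\}$, let experiment $t$ answer a query $x$ by
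\[
\big(\bar f_t(x)+a\,w(z),\ \nabla\bar f_0(x)\big),\qquad z=R(x)/\ell,
\]
with no clipping. This answer can be computed from $x$ and the observation at $z$, once the value entry of that observation is increased by $(t/a)\sin(\ell\inner{\theta}{z}+\varphi)$. Let $\mathbb Q_t$ be the joint law of $\theta$, $\varphi$, the seed and these modified observations.

Given $(\theta,\varphi)$, experiment $t_*$ is an adaptive choice of points for the fields $u$ and $w$. Since $a\sqrt D=\delta_0$, Proposition~\ref{prop:climb} shows that clipping changes none of its answers, except with probability $d^{-2}$. Outside this event, experiment $t_*$ coincides with the real run.

By (G2) and the chain rule for the KL divergence,
\[
H_{\mathbb Q_{t_*}}(\mathbb Q_0)=\tfrac12\E_{\mathbb Q_0}\big[\hat\beta^\top\Sigma^{-1}\hat\beta\big],\qquad\beta_j=\frac{t_*}a\sin(\ell\inner{\theta}{z_j}+\varphi).
\]
Proposition~\ref{prop:mask} applies to $\beta$ with
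\[
L=\frac{t_*\ell}a\max\Big\{\frac1{\sqrt d},\ \max_{i\ne j}\frac{|\inner{\theta}{z_i-z_j}|}{\|z_i-z_j\|}\Big\}.
\]
Under $\mathbb Q_0$ the points are independent of $\theta$. Concentration on the sphere therefore gives
\[
\E L^2\le\frac{Ct_*^2\ell^2\log d}{a^2d}=\frac{Ct_*^2\log^2d}{D}.
\]
So the divergence is at most $Ct_*^2d^{-1/k}\log^2d$. By Pinsker's inequality, the TV distance between $\mathbb Q_0$ and $\mathbb Q_{t_*}$ is $o(\delta_1)$.

Under $\mathbb Q_0$ the output is independent of $(\theta,\varphi)$, so $\psi(\hat X)$ has mean zero. In the real run, therefore, $|\E\psi(\hat X)|\le o(\delta_1)+2d^{-2}=o(\delta_1)$. This contradicts \eqref{eq:corr}. All the estimates are uniform in $\delta_0$ and $\delta_1$.
\end{proof}

Combining the two theorems determines the exponent.

\begin{corollary}\label{cor:tight}
Fix $\delta_0,\delta_1\in(0,1]$ and $\varepsilon$ with $3\delta_0\le\varepsilon\le\delta_1/100$. Consider sampling from $e^{-\bar f}$ with TV error $\varepsilon$, for $\bar f\in\mathcal F_d$ and an oracle satisfying \eqref{eq:errors}. The minimax number of queries is $d^{1/3+o(1)}$. Moreover, for every fixed $\delta>0$ in \eqref{eq:A}, the exponent $1/3$ in Theorem~\ref{thm:upper}(a) cannot be lowered by any algorithm.
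\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, the oracle satisfies \eqref{eq:A} with $M=4$ and $\delta=2\delta_0+\delta_1^2/4$. The Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma give $C_{\rm LSI}\le e^{2\delta_0}$ for $\pi^X\propto e^{-f}$. The LSI for $e^{-\bar f}$ also gives $H_{\pi^X}(\mathcal N(0,I))\le Cd$. Theorem~\ref{thm:upper}(a) thus reaches error $\delta_0$ to $\pi^X$ with $\tO(d^{1/3})$ queries. The error to $e^{-\bar f}$ is then at most $3\delta_0$.

For the last claim, choose $\delta_0=\delta_1/300$ with $\delta_1$ so small that $2\delta_0+\delta_1^2/4$ is below the given $\delta$. A smaller exponent in Theorem~\ref{thm:upper}(a) would then contradict Theorem~\ref{thm:lower}, by the same argument.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} is polynomial in $d$ whenever $\delta_0\ge d^{-1/2+c}$ for some $c>0$. The difficulty therefore persists when the value errors vanish polynomially in $d$.
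\end{remark}

\section{Conclusions}\label{sec:conclusion}

Under the inequality on which the algorithm of \citet{LC} rests, the dimension exponent of sampling is $1/3$. The ASF attains it when its RGO is implemented by Metropolized sweeps, and no algorithm does better, even for strongly log-concave targets. Subpolynomial complexity in $d$ is thus lost under bounded oracle errors, once the required accuracy is finer than the gradient error.

Three questions remain open. Our bounds match only up to a factor $d^{o(1)}$ and for fixed oracle errors; we do not know whether $(\delta_0^2d)^{1/3}$ is attainable when $\delta_0$ is polynomially small. We have not determined the joint dependence on $d$ and $C_{\rm LSI}M$. Finally, the lower bound uses a field $f'$ that is not the gradient of $f$, so it does not apply to semi-smooth potentials with exact subgradients.

\appendix

\section{Technical results}\label{sec:technical}

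The first lemma lists three known moment inequalities.

\begin{lemma}\label{lem:standard}
Let $r\ge2$.
\begin{itemize}
\item[a)] Let $F\in C^2(\R^d)$ satisfy $\nabla^2F\preceq LI$, and let $X$ have density proportional to $e^{-F}$. Then, for every $v\in\R^d$,
\[
\E e^{\inner{v}{\nabla F(X)}}\le e^{L\|v\|^2/2},\qquad\E e^{\|\nabla F(X)\|^2/(4L)}\le2^{d/2}.
\]
In particular, $\|\inner{v}{\nabla F(X)}\|_r\le C\sqrt{Lr}\,\|v\|$ and $\|\nabla F(X)\|_r\le C\sqrt{Ldr}$.
\item[b)] For $Z\sim\mathcal N(0,I)$ and smooth $\psi$, we have $\|\psi(Z)-\E\psi(Z)\|_r\le C\sqrt r\,\|\nabla\psi(Z)\|_r$.
\item[c)] For martingale differences $\zeta_i$ with values in a Hilbert space,
\[
\Big\|\sum_i\zeta_i\Big\|_r\le r\,\Big\|\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}\Big\|_r\le r\Big(\sum_i\|\zeta_i\|_r^2\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first bound in a) follows from $\E e^{F(X)-F(X-v)}=1$ and Taylor's theorem. Averaging it over $v\sim\mathcal N(0,I/(2L))$ gives the second. Part b) is from \citet{Pis}. Part c) is the inequality of \citet{Burk}, followed by Minkowski's inequality.
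\end{proof}

The second lemma concerns the fields of Section~\ref{sec:lower}.

\begin{lemma}\label{lem:field}
The field $W$ has a $C^2$ version, and $w$ has a continuous version. With probability at least $1-2e^{-d}$,
\[
\sup_{\|z\|\le d^2}\big(\|\nabla W(z)\|+\|\nabla^2W(z)\|\big)\le C\sqrt{d\log d}.
\]
\end{lemma}

\begin{proof}
The field $W$ is stationary, and its spectral measure is the law of $\omega=P^\top\xi$. For every unit vector $v$, we have $\E\inner{\omega}{v}^6=15\,\E\|\xi\|^6\le C$. Hence $W$ has mean-square derivatives up to order three. By H\"older's inequality, the Gaussian processes $\inner{v}{\nabla W(z)}$ and $\inner{v}{\nabla^2W(z)v}$ have variance at most $C$. Their increments have standard deviation at most $C(\|z-z'\|+\|v-v'\|)$. Also,
\[
\E(w(z)-w(z'))^2\le C\sum_ss\min\{1,\|z-z'\|^2/s^2\}\le C\|z-z'\|.
\]
Kolmogorov's criterion gives the stated versions. The index set $\{\|z\|\le d^2,\ \|v\|=1\}$ can be covered by $(Cd^2/t)^{2d}$ balls of radius $t$ for $t\le1$. Dudley's entropy bound and the Borell--TIS inequality \citep[Theorems 1.3.3 and 2.1.1]{AT} now give the estimate.
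\end{proof}

\section{Missing proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:companion}}

We use the convex envelope construction from $C^{1,1}$ extension theory; see \citet{ALM}. Define
\begin{align*}
f_+(x)&=\inf_v\big\{f(v)+\inner{f'(v)}{x-v}+\tfrac M2\|x-v\|^2\big\}+1,\\
f_-(x)&=\sup_v\big\{f(v)+\inner{f'(v)}{x-v}-\tfrac M2\|x-v\|^2\big\}-1.
\end{align*}
By \eqref{eq:A}, $f-1\le f_-\le f\le f_+\le f+1$. Let $c$ be the largest convex minorant of $g=f_++\frac M2\|\cdot\|^2$. Since $f_-+\frac M2\|\cdot\|^2$ is convex, the function $f_0=c-\frac M2\|\cdot\|^2$ lies between $f_-$ and $f_+$.

The function $g$ is an infimum of quadratics with Hessian $2MI$, so $g(x+z)+g(x-z)-2g(x)\le2M\|z\|^2$. Thus $x\mapsto\frac12(c(x+z)+c(x-z))-M\|z\|^2$ is a convex minorant of $g$, and is at most $c$. Together with the convexity of $c$, this gives
\[
|f_0(x+z)+f_0(x-z)-2f_0(x)|\le M\|z\|^2.
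\]
Hence $f_0$ has an $M$-Lipschitz gradient.

Comparing the Taylor bound for $f_0$ with \eqref{eq:A} gives $\inner{f'(v)-\nabla f_0(v)}{z}\le M\|z\|^2+3$ for all $z$. So $\|f'-\nabla f_0\|\le2\sqrt{3M}$. Let $\bar f$ be the convolution of $f_0$ with a smooth symmetric probability density supported in the ball of radius $1/(2\sqrt M)$. This changes values by at most $1/8$ and gradients by at most $\sqrt M/2$. \qed

\subsection{Proof of Lemma~\ref{lem:cell}}

We have $h^2\sqrt d\le\Lambda^{-4}$, $h^3d\le\Lambda^{-6}$ and $0\preceq\nabla^2U\preceq2I$. For $0\le t\le h$, put
\[
g_t=\nabla U(q+tp),\qquad A_t=\inner{g_t-g_0}{p}-t\|g_0\|^2,\qquad B_t=\|g_t\|^2-\|g_0\|^2.
\]
Note that $\|g_t-g_{t'}\|\le2|t-t'|\,\|p\|$. By Lemma~\ref{lem:standard}(a), both $\|p\|_{2\Lambda}$ and $\|g_t\|_{2\Lambda}$ are at most $C\sqrt{d\Lambda}$.

\emph{Expansion.} Write $G=V'(q+\tau p)=g_\tau+\mathsf e$. Here $\mathsf e$ is a function of $q+\tau p$, and $\|\mathsf e\|\le\sigma$. The cell ends at $(q+hp-h(h-\tau)G,\ p-hG)$. Expanding $U$ around $q+hp$, the change of $\mathcal E$ is
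\[
J=\int_0^h\inner{g_t}{p}\,\rd t-h(h-\tau)\inner{g_h}{G}-h\inner{G}{p}+\frac{h^2}2\|G\|^2+\mathcal O(h^4\|G\|^2).
\]
Substitute $2\inner{g_h}{g_\tau}=\|g_h\|^2+\|g_\tau\|^2-\|g_h-g_\tau\|^2$, and express the result through $A_t$ and $B_t$. The multiples of $\|g_0\|^2$ cancel, leaving
\begin{align}
J={}&\int_0^h(A_t-A_\tau)\,\rd t+\frac h2\big[\tau B_\tau-(h-\tau)B_h\big]-h\inner{\mathsf e}{p-\tau g_0}\nonumber\\
&+\mathcal O\big(h^4(1+\|p\|^2+\|g_0\|^2)+h^3\sigma\|p\|+h^2\sigma^2\big).\label{eq:expansion}
\end{align}
Let $J^\circ$ be the integral, and let $J^\bullet$ be the sum of the other terms. Since $\tau$ is uniform on $[0,h]$, we have $\E[J^\circ\mid q,p]=0$.

\emph{The oracle error.} Condition on $\tau$ and on $\bar q=q+\tau p$. Then $\mathsf e$ is fixed, and $p$ has potential $F(p)=U(\bar q-\tau p)+\frac12\|p\|^2$. This potential satisfies $\nabla F(p)=p-\tau g_0$ and $\nabla^2F\preceq2I$. Lemma~\ref{lem:standard}(a) gives
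\begin{equation}\label{eq:ebound}
\|\inner{\mathsf e}{p-\tau g_0}\|_\Lambda\le C\sigma\sqrt\Lambda=C\Lambda^{-3/2}.
\end{equation}

\emph{The term $B_t$.} Let $(q_t,p_t)$ be the exact Hamiltonian flow of $\mathcal E$ started at $(q,p)$. It preserves $\mu$, so $p_t$ is standard normal and independent of $q_t$. The derivative of $\|\nabla U(q_t)\|^2$ is $2\inner{\nabla^2U(q_t)\nabla U(q_t)}{p_t}$, which therefore has $L^\Lambda$ norm at most $C\Lambda\sqrt d$. Next,
\[
\|q+tp-q_t\|_{2\Lambda}\le t\int_0^t\|\nabla U(q_{t'})\|_{2\Lambda}\,\rd t'\le Ct^2\sqrt{d\Lambda}.
\]
So replacing $q_t$ by $q+tp$ changes $\|\nabla U\|^2$ by at most $Ct^2d\Lambda$ in $L^\Lambda$. We conclude that
\begin{equation}\label{eq:Bbound}
\|B_t\|_\Lambda\le C\Lambda(t\sqrt d+t^2d).
\end{equation}
Equations \eqref{eq:expansion}, \eqref{eq:ebound} and \eqref{eq:Bbound} give $\|J^\bullet\|_\Lambda\le Ch\Lambda^{-3/2}$.

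\emph{The term $A_t$.} We have $\|\nabla_pA_t\|\le4t\|p\|$. Lemma~\ref{lem:standard}(b) then gives $\|A_t-\E_pA_t\|_\Lambda\le Ct\Lambda\sqrt d$. Let $\bar g(q)=\E_pg_t$. Gaussian integration by parts yields
\[
\E_pA_t=t\,\mathcal D+\frac t2\,\E_p\big[B_t-\|g_t-g_0\|^2\big],\qquad\mathcal D:=\mathrm{div}\,\bar g-\inner{\bar g}{\nabla U}.
\]
By \eqref{eq:Bbound} and $t^2d\le\sqrt d$, the second term has $L^\Lambda$ norm at most $Ct\Lambda\sqrt d$.

To bound $\mathcal D$, note that the Jacobian $\nabla\bar g$ is symmetric with spectrum in $[0,2]$. For $|\lambda|\le1/4$, the map $q\mapsto q+\lambda\bar g(q)$ is therefore a diffeomorphism of $\R^d$. Changing variables,
\[
1=\E\big[e^{U(q)-U(q+\lambda\bar g)}\det(I+\lambda\nabla\bar g)\big]\ge\E\exp\big(\lambda\mathcal D-\lambda^2(\|\bar g\|^2+4d)\big).
\]
Take $\lambda=\pm1/(4\sqrt d)$. Since $\|\bar g\|\le\|g_0\|+2t\sqrt d$, Lemma~\ref{lem:standard}(a) and Jensen's inequality give $\E\exp(\lambda^2(\|\bar g\|^2+4d))\le C$. By the Cauchy--Schwarz inequality, $\E e^{\lambda\mathcal D/2}\le C$ for both signs. Hence $\|\mathcal D\|_\Lambda\le C\Lambda\sqrt d$.

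Altogether $\|A_t\|_\Lambda\le Ct\Lambda\sqrt d$, and so $\|J^\circ\|_\Lambda^2\le C\Lambda^2h^4d\le Ch\Lambda^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

Fix a smooth $\chi_1\ge0$ supported in $[-3/4,3/4]$ whose integer translates sum to $1$. Then $\int\chi_1=1$. Let $\chi(y)=\prod_{i\le k}\chi_1(y_i)$, and let $\mathsf M_s$ denote convolution with $s^{-k}\chi(\cdot/s)$.

An \emph{$s$-cube} is a set $Q=s(n+(-1,1)^k)$ with $n\in\mathbb Z^k$. Its cutoff is $\chi_Q=\chi(\cdot/s-n)$, and we write $n_Q=|Q\cap\mathcal Y|$. Every point lies in at most $2^k$ cubes of a given scale.

Call a smooth function $g$ an \emph{$s$-layer of size $L$} if $\|\nabla^ig\|_\infty\le Ls^{1-i}$ for $0\le i\le r$. Its \emph{pieces} are the functions $g\chi_Q$, where $Q$ ranges over the $s$-cubes. Removing the pieces with $n_Q=0$ changes neither values nor gradients on $\mathcal Y$. By bounded overlap, a sum $\tilde g$ of $j$ distinct pieces satisfies
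\begin{equation}\label{eq:cost}
\|\tilde g(s\,\cdot)\|_{H^r}^2\le CjL^2s^2.
\end{equation}

\emph{One round.} Let $\beta$ be $L$-Lipschitz with $|\beta|\le LT$, where $T\in[1,S]$ is a power of two. Then
\[
\beta=\mathsf M_T\beta+\sum_{s<T}(\mathsf M_s\beta-\mathsf M_{2s}\beta)
\]
is a uniformly convergent sum of $s$-layers of size $CL$, one for each $s\le T$. Discard the pieces with $n_Q=0$. Call a remaining piece \emph{heavy} if $n_Q\ge s/b$, and \emph{light} otherwise.

We assign the heavy pieces to $\tilde w_s$. There are none if $s>bN$, and in general there are at most $2^kN\min\{1,b/s\}$. By \eqref{eq:cost}, their sum $\tilde g$ at scale $s$ satisfies
\begin{equation}\label{eq:heavy}
s^{-1}\|\tilde g(s\,\cdot)\|_{H^r}^2\le CNL^2\min\{s,b\}.
\end{equation}

Now let $g$ be a light piece with cube $Q$, so that $1\le n_Q<s/b$. We flatten it at the points of $\mathcal Y$. For each coordinate $i$, let $\kappa_i$ be the sum of those integer translates of $\chi_1$ that are nonzero at the $i$-th coordinate of some point of $Q\cap\mathcal Y$. Then $0\le\kappa_i\le1$, and $\kappa_i=1$ at these coordinates. Also $\int\kappa_i\le2n_Q$, and the derivatives of $\kappa_i$ up to order $r$ are bounded by $C$. Define
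\[
\Phi(y)_i=y_i-\int_{-\infty}^{y_i}\kappa_i,\qquad g^\flat=g\circ\Phi.
\]
The map $\Phi$ moves each coordinate by at most $2n_Q<2s/b\le s/4$. So $g^\flat$ is still compactly supported in $Q$. The Jacobian of $\Phi$ vanishes on $Q\cap\mathcal Y$. Therefore
\[
\nabla g^\flat=0\ \text{ on }\mathcal Y,\qquad|g-g^\flat|\le\frac{CLs}b,\qquad|g^\flat|\le CLs,\qquad\|\nabla^ig^\flat\|_\infty\le CL\quad(1\le i\le r).
\]
Let $\beta'$ be the sum of $g-g^\flat$ over all light pieces. On $\mathcal Y$, the function $\beta$ equals the sum of the heavy pieces, the flattened pieces and $\beta'$. Light pieces occur at only $\mathcal O(\log d)$ scales. Hence $\beta'$ is $L'$-Lipschitz with $|\beta'|\le L'T/b$, where $L'=CL\log d$.

\emph{Iteration.} Start with $(L,T)=(1,S)$, and repeat the round on $\beta'$ with the parameters $(L',T/b)$. Once $T\le b$ there are no light pieces, and the process ends. This takes at most $k+1$ rounds, so $L\le\log^Cd$ throughout. Summing \eqref{eq:heavy} over rounds and scales gives
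\[
\sum_ss^{-1}\|\tilde w_s(s\,\cdot)\|_{H^r}^2\le bN\log^Cd.
\]

Let $v$ be the sum of the flattened pieces from all rounds. On $\mathcal Y$ we have $v+\sum_s\tilde w_s=\beta$ and $\nabla v=0$. Moreover, $|v|\le S\log^Cd$, and $\|\nabla^iv\|_\infty\le\log^Cd$ for $1\le i\le r$. Hence
\[
v=\mathsf M_Sv+\sum_{2\le s<S}(\mathsf M_sv-\mathsf M_{2s}v)+(v-\mathsf M_2v)
\]
is a sum of $s$-layers of size $\log^Cd$, one for each $1\le s\le S$. Let $\tilde u_s$ be the sum of the pieces of the $s$-layer that have $n_Q\ge1$. Then $\sum_s\tilde u_s$ has the same values and gradients as $v$ on $\mathcal Y$. There are at most $2^kN$ such pieces per scale, so \eqref{eq:cost} gives
\[
\sum_ss^{-2}\|\tilde u_s(s\,\cdot)\|_{H^r}^2\le N\log^Cd.
\]
This completes the proof. \qed

\end{document}
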